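\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title[Pontryagin principles at almost every endowment]{Pontryagin principles without differentiability for difference inequations at almost every endowment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study infinite-horizon problems governed by $x_{t+1} \leq f_t(x_t,u_t)+e_t$ whose data are only Borel. Suppose that the payoffs are bounded by a summable sequence $(c_t)$ and that admissible processes can always be continued. Under a condition which relates $(c_t)$ to a law of the endowments $(e_t)$, we prove that, almost surely, the value function is Fr\'echet differentiable along $\ell^\infty$ and its differential is a summable multiplier of a normal Pontryagin principle whose remainder is uniform over the whole horizon. For independent identically distributed endowments with finite variance and finite Fisher information, this holds for all such problems if and only if $\sum \sqrt{t}\, c_t < +\infty$. Without the two assumptions on the problem, a principle with a remainder at each date holds for a prevalent set of endowments.
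\end{abstract}
\maketitle

\section{Introduction}
This paper shows that, for a system governed by a difference inequation, the Pontryagin principle needs neither continuity nor differentiability of the data, provided that a negligible set of right-hand sides is discarded. We begin with the problems.
\vskip2mm
For each $t \in \N$ we are given a Borel set $Z_t \subset \R^n \times \R^d$, which carries the state, control and mixed constraints, and two Borel mappings $f_t : Z_t \to \R^n$ and $\phi_t : Z_t \to \R$. An initial state $\sigma$ is fixed. A \emph{process} is a sequence $(\underline{x},\underline{u}) = ((x_t,u_t))_{t \in \N} \in \prod_t Z_t$ with $x_0 = \sigma$. An \emph{endowment} is an element $e = (e_t)_{t \in \N}$ of $\Omega := (\R^n)^{\N}$. A process is \emph{admissible for $e$} when, for the coordinatewise order,
\begin{itemize}
\item[(Di)] $x_{t+1} \leq f_t(x_t,u_t) + e_t$, $t \in \N$.
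\end{itemize}
Let ${\rm Dom}(e)$ be the set of the admissible processes for which the series $J(\underline{x},\underline{u}) := \sum_{t} \phi_t(x_t,u_t)$ converges in $\R$. The problem is the following one.
\begin{itemize}
\item[$(P(e))$] Maximize $J$ on ${\rm Dom}(e)$.
\end{itemize}
Its value is denoted by $V(e) \in [-\infty,+\infty]$. The problem is deterministic: probabilities on $\Omega$ will only serve to measure exceptional sets.
\vskip1mm
Our starting point is the paper of Blot and Ngo \cite{BN}, which continues \cite{BCh, Bl, BH}. They observed that for (Di) the G\^ateaux differentiability of the data at the optimal process can replace their smoothness. They also assume a semicontinuity condition, a qualification of the control constraints, and the invertibility or the positivity of the state differential of $f_t$. Their multipliers may be abnormal and are subject to no condition at infinity. Bachir and Blot \cite{BB1, BB2} treat Banach spaces. Aseev, Krastanov and Veliov \cite{AKV}, and Dom\'inguez Corella and Hern\'andez-Lerma \cite{DH}, obtain normal principles with a condition at infinity, for differentiable data and under asymptotic assumptions. These results concern one given problem. Ours concern almost every $e$, so they do not contain the former ones. In exchange, they use no regularity, qualification or rank condition.
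\vskip1mm
The paper is arranged as follows. Section 2 gathers the notation and the tools.

In Section 3 we formulate the principle for Borel data. It is an inequality on the Hamiltonian, and it gives the adjoint equation and the weak maximum condition as soon as the partial derivatives which appear in them exist. We prove that it holds, in normal form and with a summable multiplier, for a prevalent set of endowments (Theorem \ref{th33}). For G\^ateaux differentiable data one real parameter is enough to obtain the weak principle (Theorem \ref{th34}). The mechanism of this section is the monotonicity of $V$. In finite-dimensional programming it is due to Clarke \cite{Cl}; see also Rockafellar \cite{Ro}.

Section 4 contains the main argument. We prove that a nondecreasing function on $\Omega$, which depends little enough on the remote terms, is almost everywhere Fr\'echet differentiable along $\ell^\infty$, with a differential in $\ell^1$ (Theorem \ref{th43}). The closest results known to us are the differentiability almost everywhere of monotone functions in finite dimension \cite{CC}, its G\^ateaux version in separable spaces \cite{BBL}, and the existence of points of Fr\'echet differentiability in Asplund spaces \cite{LPT}. None of them covers $\ell^\infty$. Moreover, when the $e_t$ are independent and identically distributed, a permanent shift makes the law of $e$ singular with respect to the initial law, so the usual argument by Fubini's theorem is not available. We replace the shift by a stationary Markov chain which follows it on as many dates as possible, and we use ergodic inequalities.

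In Section 5 we deduce the main result (Theorem \ref{th51}). When $0 \leq \phi_t \leq c_t$, when admissible processes can be continued, and under a condition on $(c_t)$ and on the law of $e$, the principle holds almost surely with a single remainder for all the dates together, and the multiplier gives the marginal value of every bounded change of endowment. We make the condition explicit for random walks and for nonlinear autoregressions (Corollary \ref{cor52}), and we prove that it is exact for two classes of independent shocks (Theorem \ref{th54}). For shocks of constant size in these classes, every geometric discount is allowed. For $c_t = (1+t)^{-\gamma}$ the exact condition is $\gamma > 3/2$ with Gaussian shocks and $\gamma > 2$ with uniform shocks.

\section{Notation and Recall}
We set $\N_* := \N \setminus \{0\}$. The space $\R^n$ has the maximum norm and $\R^{n*}$ has the dual norm; both are denoted by $|\cdot|$. The space $\Omega$ has the product topology and the coordinatewise order. We set $\Vert \delta \Vert := \sup_t |\delta_t|$ and $\ell^\infty := \{\delta \in \Omega : \Vert \delta \Vert < +\infty\}$. For $p = (p_t)_{t \in \N_*} \in (\R^{n*})^{\N_*}$ we set $p_0 := 0$ and
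$$\langle p, \delta \rangle := \sum_{t \in \N} p_{t+1} \cdot \delta_t.$$

For $h \in \N$ and $\alpha \in \{1,...,n\}$, $b_h^\alpha \in \Omega$ is the sequence whose terms vanish for $t < h$ and equal the $\alpha$-th basis vector for $t \geq h$. We set $b_h := \sum_\alpha b_h^\alpha$. The $b_r^\alpha$ with $r \leq h$ span the space $L_h$ of the sequences which are constant from the date $h$ on. We set $L := \bigcup_h L_h$, and $\mathcal{Q}$ is the countable set of the elements of $L$ with rational coordinates. When a function $W : \Omega \to \R$ is given, its difference quotients are
$$Q^v_\varepsilon(e) := \varepsilon^{-1}\big(W(e+\varepsilon v) - W(e)\big).$$

The first date of disagreement of $e, e' \in \Omega$ is $T(e,e') := \inf\{t : e_t \neq e'_t\} \in \N \cup \{+\infty\}$. When $\mu$ is a Borel probability on $\Omega$, $\mu_t$ is the law of $(e_0,...,e_{t-1})$. The total variation distance is $d_{TV}(\mu,\nu) := \sup_A |\mu(A) - \nu(A)|$. Probability spaces are assumed to be complete.

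The function $V$ is nondecreasing, since $e \leq e'$ implies ${\rm Dom}(e) \subset {\rm Dom}(e')$. Each set $\{V > \lambda\}$ is the projection of a Borel subset of a Polish space. Hence $V$ is universally measurable.
\vskip1mm
We use the two following known results.

\begin{theorem}[\cite{CC}]\label{th21}
A nondecreasing function from $\R^k$ into $\R$ is Fr\'echet differentiable Lebesgue almost everywhere.
\end{theorem}

\begin{theorem}\label{th22}
Let $(Y_j)_{j \in \N}$ be a stationary sequence of integrable random variables, and let $A_j := (Y_0 + ... + Y_{j-1})/j$ for $j \in \N_*$.
\begin{itemize}
\item[(a)] For all $\lambda > 0$, $\P(\sup_j A_j > \lambda) \leq \E|Y_0|/\lambda$.
\item[(b)] For all $q < q'$, the expected number of upcrossings of $(q,q')$ by $(A_j)$ is at most $(\E|Y_0| + |q|)/(q'-q)$.
\end{itemize}
\end{theorem}

Assertion (a) is the maximal ergodic inequality \cite{Kr}, and (b) follows from the upcrossing inequality of Bishop \cite{Bi1, Bi2}. The coupling of the next lemma is also known (see \cite{EKRR}); we give its short construction.

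\begin{lemma}\label{lem23}
Let $\mu$ and $\nu$ be Borel probabilities on $\Omega$. There exists a random pair $(y,y')$, with marginal laws $\mu$ and $\nu$, such that $\P(T(y,y') < t) \leq d_{TV}(\mu_t,\nu_t)$ for all $t \in \N$.
\end{lemma}
\begin{proof}
Let $m_t := \mu_t \wedge \nu_t$; its mass is $1 - d_{TV}(\mu_t,\nu_t)$. If $\pi$ deletes the last term of a history, then $\pi m_{t+1} \leq m_t$. We build the two histories term by term, together with a label, \emph{united} or \emph{separated}, so that the following holds at length $t$. On the event ``united'' the histories coincide and are distributed according to $m_t$. On the event ``separated'' they are distributed according to $\mu_t - m_t$ and $\nu_t - m_t$. The empty histories are united.

At length $t$, a united pair keeps its label with probability $d(\pi m_{t+1})/dm_t$, evaluated at its history. It is then extended by a common term, drawn from the disintegration of $m_{t+1}$ over $\pi$. All the other pairs are labelled separated. Their first history is distributed according to $\mu_t - \pi m_{t+1} = \pi(\mu_{t+1} - m_{t+1})$, and we extend it by the disintegration of $\mu_{t+1} - m_{t+1}$. The second history is treated in the same way with $\nu$. This gives the required property at length $t+1$, and the theorem of Ionescu-Tulcea provides $(y,y')$.
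\end{proof}

\begin{lemma}\label{lem24}
Let $W : \Omega \to \R$ be nondecreasing and let $e \in \Omega$. Let either $F = L_h$ and $\Lambda$ be a nonnegative linear form on $F$, or $F = \ell^\infty$ and $\Lambda = \langle p, \cdot \rangle$ with $p$ nonnegative and summable. If $\lim_{m \to +\infty} Q^v_{2^{-m}}(e) = \Lambda(v)$ for all $v \in \mathcal{Q} \cap F$, then
$$W(e+\delta) = W(e) + \Lambda(\delta) + o(\Vert \delta \Vert), \quad \delta \in F.$$
\end{lemma}
\begin{proof}
Let $\theta > 0$. There are finitely many pairs $v^- \leq v^+$ in $\mathcal{Q} \cap F$, with $\Lambda(v^+ - v^-) \leq \theta$, whose order intervals cover the unit ball of $F$. In $L_h$ it suffices to round all the terms down and up on a fine rational grid. In $\ell^\infty$ we choose $h$ such that $\sum_{t>h}|p_t| \leq \theta/4$, we round the first $h$ terms, and we replace the other ones by $\pm(1,...,1)$.

For a small $\delta \neq 0$, take $\varepsilon = 2^{-m}$ with $\Vert \delta \Vert \leq \varepsilon < 2\Vert \delta \Vert$, and a pair with $v^- \leq \delta/\varepsilon \leq v^+$. By monotonicity,
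$$Q^{v^-}_\varepsilon(e) - \Lambda(v^-) - \theta \leq \frac{W(e+\delta) - W(e) - \Lambda(\delta)}{\varepsilon} \leq Q^{v^+}_\varepsilon(e) - \Lambda(v^+) + \theta.$$
As the pairs are finite in number, $\limsup_{\delta \to 0} |W(e+\delta) - W(e) - \Lambda(\delta)|/\Vert \delta \Vert \leq 2\theta$.
\end{proof}

\section{Pontryagin principles with Borel data}
When a process $(\underline{\hat{x}},\underline{\hat{u}})$ and a sequence $p$ are given, we write $\hat{f}_t := f_t(\hat{x}_t,\hat{u}_t)$, $\hat{\phi}_t := \phi_t(\hat{x}_t,\hat{u}_t)$ and, for $(x,u) \in Z_t$,
\begin{align*}
H_t(x,u) &:= \phi_t(x,u) + p_{t+1} \cdot f_t(x,u),\\
G_t(x,u) &:= H_t(x,u) - H_t(\hat{x}_t,\hat{u}_t) - p_t \cdot (x - \hat{x}_t),\\
d_t(x,u) &:= |x - \hat{x}_t| + |f_t(x,u) - \hat{f}_t|.
\end{align*}
The multiplier of the criterion is equal to $1$, so the principles below are normal.

\begin{definition}\label{def31}
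Let $(\underline{\hat{x}},\underline{\hat{u}})$ be admissible for $e$. We call $p \in (\R^{n*})^{\N_*}$ a \emph{multiplier} of this process when the following properties hold.
\begin{itemize}
\item[(Si)] $p_t \geq 0$ for all $t \in \N_*$.
\item[(TC)] $\sum_t |p_t| < +\infty$.
\item[(S$\ell$)] $p^\alpha_{t+1}(\hat{f}^\alpha_t + e^\alpha_t - \hat{x}^\alpha_{t+1}) = 0$ for all $t \in \N$ and all $\alpha$.
\item[(HI)] For all $t \in \N$ and all $\theta > 0$ there exists $\rho > 0$ such that $G_t(x,u) \leq \theta\, d_t(x,u)$ whenever $(x,u) \in Z_t$ and $d_t(x,u) \leq \rho$ (with $x = \sigma$ if $t = 0$).
\item[(AE)] Let $t \in \N_*$. If $(x,\hat{u}_t) \in Z_t$ for $x$ near $\hat{x}_t$, and if the partial derivatives of $\phi_t(\cdot,\hat{u}_t)$ and $f_t(\cdot,\hat{u}_t)$ exist at $\hat{x}_t$, then
$p_t = p_{t+1} \circ \frac{\partial f_t}{\partial x}(\hat{x}_t,\hat{u}_t) + \frac{\partial \phi_t}{\partial x}(\hat{x}_t,\hat{u}_t)$.
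\item[(WM)] Let $t \in \N$. If $(\hat{x}_t,w_j) \in Z_t$, $\varepsilon_j \downarrow 0$ and $\varepsilon_j^{-1}(\phi_t(\hat{x}_t,w_j) - \hat{\phi}_t, f_t(\hat{x}_t,w_j) - \hat{f}_t)$ converges to $(y^0,y)$, then $y^0 + p_{t+1} \cdot y \leq 0$.
\item[(MP)] Let $t \in \N$. If the set $\{(\phi_t(\hat{x}_t,u), f_t(\hat{x}_t,u)) : (\hat{x}_t,u) \in Z_t\} - \R_+^{1+n}$ is convex, then $\hat{u}_t$ maximizes $H_t(\hat{x}_t,\cdot)$ on $\{u : (\hat{x}_t,u) \in Z_t\}$.
\end{itemize}
\end{definition}

The inequality (HI) is meaningful for arbitrary data. When $\hat{u}_t$ is an interior control and the partial derivatives of $\phi_t$ and $f_t$ with respect to $u$ exist, (WM) gives $\frac{\partial H_t}{\partial u}(\hat{x}_t,\hat{u}_t) = 0$. When these mappings are Fr\'echet differentiable, it gives the usual inequality on the whole contingent cone of the set of controls.

\begin{lemma}\label{lem32}
Let $V(e)$ be finite and let $p$ satisfy {\rm (Si)} and {\rm (TC)}. Assume that, for each $h \in \N$,
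\begin{equation}\label{eq31}
V(e+\delta) \leq V(e) + \langle p, \delta \rangle + o(\Vert \delta \Vert)
\end{equation}
when $\delta$ vanishes after the date $h$. Then $p$ is a multiplier of every solution of $(P(e))$.
\end{lemma}
\begin{proof}
Let $(\underline{\hat{x}},\underline{\hat{u}})$ be a solution. If the constraint of index $(t,\alpha)$ is not saturated, the solution remains admissible when $e^\alpha_t$ is lowered by a small $\varepsilon$. Then (\ref{eq31}) gives $0 \leq -\varepsilon p^\alpha_{t+1} + o(\varepsilon)$, and (S$\ell$) follows.

Any process $(\underline{x},\underline{u})$ is admissible for $e + \delta$, where
\begin{equation}\label{eq32}
\delta_t := (x_{t+1} - \hat{x}_{t+1}) - (f_t(x_t,u_t) - \hat{f}_t), \qquad \Vert \delta \Vert \leq 2 \sup_t d_t(x_t,u_t).
\end{equation}
When this supremum is finite and the series $J(\underline{x},\underline{u})$ converges, we have
\begin{equation}\label{eq33}
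\sum_t G_t(x_t,u_t) = J(\underline{x},\underline{u}) - V(e) - \langle p,\delta \rangle \leq V(e+\delta) - V(e) - \langle p,\delta \rangle.
\end{equation}
Applying this to the processes which differ from the solution at one date only, we obtain (HI). Taking $u = \hat{u}_t$ in (HI), and moving $x$ in both directions along each coordinate axis, we obtain (AE). Taking $(x,u) = (\hat{x}_t,w_j)$, for which $d_t = O(\varepsilon_j)$, we obtain (WM).

For (MP), let $(\hat{x}_t,u) \in Z_t$ and set $(y^0,y) := (\phi_t(\hat{x}_t,u) - \hat{\phi}_t, f_t(\hat{x}_t,u) - \hat{f}_t)$. For $\varepsilon \in (0,1)$ the convexity provides a control $w$ with $\phi_t(\hat{x}_t,w) \geq \hat{\phi}_t + \varepsilon y^0$ and $f_t(\hat{x}_t,w) \geq \hat{f}_t + \varepsilon y$. Replacing $\hat{u}_t$ by $w$ and $e_t$ by $e_t - \varepsilon y$ preserves the admissibility. Hence (\ref{eq31}) gives $\varepsilon y^0 \leq -\varepsilon p_{t+1} \cdot y + o(\varepsilon)$, that is $H_t(\hat{x}_t,u) \leq H_t(\hat{x}_t,\hat{u}_t)$.
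\end{proof}

\begin{theorem}\label{th33}
Let $e^0 \in \Omega$ and $e_t := e^0_t + \xi_0 + ... + \xi_t$, where the $\xi_t$ are independent random vectors which have densities. Then, almost surely, there exists a sequence $p$ which is a multiplier of every solution of $(P(e))$.
\end{theorem}
\begin{proof}
We set $W := \arctan V$, with values in $[-\pi/2,\pi/2]$. Let $S_h$ be the set of the $e \in \Omega$ at which the restriction of $W$ to $e + L_h$ is not Fr\'echet differentiable. By Lemma \ref{lem24}, $e \notin S_h$ if and only if the limits $\lim_m Q^v_{2^{-m}}(e)$, $v \in \mathcal{Q} \cap L_h$, exist in $\R$ and are additive in $v$. Hence $S_h$ is universally measurable. The ordered space $L_h$ is isomorphic to $\R^{n(h+1)}$, so by Theorem \ref{th21} the set $S_h$ is Lebesgue negligible in each coset of $L_h$. Given $(\xi_t)_{t>h}$, the endowment has a density on such a coset. Thus, almost surely, $e \notin \bigcup_h S_h$.

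Fix such an $e$. If $(P(e))$ has a solution, $V(e)$ is finite, and $V = \tan W$ is differentiable at $e$ along each $L_h$. The differentials define a nonnegative linear form $\Lambda$ on $L$. We set $p^\alpha_{t+1} := \Lambda(b^\alpha_t - b^\alpha_{t+1}) \geq 0$. Then $\sum_{t \leq h}|p_t| = \Lambda(b_0 - b_h) \leq \Lambda(b_0)$ for all $h$, and Lemma \ref{lem32} applies.
\end{proof}

If $\xi_t$ is uniform on $[0,2^{-t}]^n$, the law of $e - e^0$ is carried by a compact subset of $\ell^\infty$. Since $e^0$ is arbitrary, the conclusion of Theorem \ref{th33} is prevalent in $\ell^\infty$ in the sense of \cite{HSY}, universally measurable exceptional sets being allowed. The next result uses a constant perturbation only, so that an autonomous system remains autonomous.

\begin{theorem}\label{th34}
Let $Z_t = X_t \times U_t$ with $X_t$ open, and let $e^0 \in \Omega$. For Lebesgue almost every $s \in \R$ the following holds. Let $(\underline{\hat{x}},\underline{\hat{u}})$ be a solution of $(P(e^0 + s b_0))$, and assume that, for all $t \in \N$,
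\begin{itemize}
\item[(i)] $\phi_t$ and $f_t$ are restrictions of mappings which have G\^ateaux differentials $D_G\phi_t$ and $D_Gf_t$ at $(\hat{x}_t,\hat{u}_t)$;
\item[(ii)] $K_t$ is a convex cone which contains $0$, and each $k \in K_t$ satisfies $\hat{u}_t + \varepsilon k \in U_t$ for all small $\varepsilon > 0$.
\end{itemize}
Then there exists $p$ which satisfies {\rm (Si), (TC), (S$\ell$), (AE)} and $\frac{\partial H_t}{\partial u}(\hat{x}_t,\hat{u}_t) \cdot k \leq 0$ for all $t \in \N$ and all $k \in K_t$.
\end{theorem}
\begin{proof}
The function $s \mapsto V(e^0 + s b_0)$ is nondecreasing. At almost every $s$ where it is finite, it has a finite derivative $M \geq 0$; we fix such an $s$. The set $\Pi$ of the $p$ which satisfy (Si), (S$\ell$) and $\sum_t |p_t| \leq M$ is convex and compact for the product topology.

Consider a finitely supported sequence $(z_t,k_t) \in \R^n \times K_t$ with $z_0 = 0$. We set $\ell := \sum_t D_G\phi_t \cdot (z_t,k_t)$ and $g_t := z_{t+1} - D_Gf_t \cdot (z_t,k_t)$. Let $\theta_0$ be the maximum of $0$ and of the $g^\alpha_t$ over the saturated indices $(t,\alpha)$. If $\theta > \theta_0$, the process $(\hat{x}_t + \varepsilon z_t, \hat{u}_t + \varepsilon k_t)_t$ is admissible at the level $s + \varepsilon\theta$ for small $\varepsilon > 0$. Hence $\ell \leq M\theta$, and so $\ell \leq M\theta_0 = \max_{p \in \Pi}\langle p,g \rangle$.

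The function $\ell - \langle p,g \rangle$ is linear in the variation, and it is affine and continuous in $p$. By the minimax theorem \cite{Fa}, one $p \in \Pi$ satisfies $\ell \leq \langle p,g \rangle$ for all the variations. Varying a single $z_t$ gives (AE), and varying a single $k_t$ gives the last inequality.
\end{proof}

\section{Differentiability of monotone functions of a sequence}
In this section we fix a summable sequence $(c_t)_{t \in \N}$ of positive numbers and a Borel probability $\mu$ on $\Omega$. We set $\tau_h := \sum_{t>h} c_t$ and $\tau_{+\infty} := 0$. For $v \in \Omega$, let $\mu^v$ be the image of $\mu$ by $e \mapsto e + v$, and define
$$\Gamma_t(v) := \sup_{\varepsilon > 0} \frac{d_{TV}(\mu^{\varepsilon v}_t,\mu_t)}{\varepsilon}, \qquad \kappa(v) := \sum_t c_t \Gamma_t(v), \qquad \kappa_h := \max_\alpha \kappa(b_h^\alpha).$$
The number $\Gamma_t(v)$ measures how well a small shift in the direction $v$ can be detected from the first $t$ terms. In particular $\Gamma_t(b_h^\alpha) = 0$ for $t \leq h$. Our assumption is
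\begin{equation}\label{eq41}
\kappa_h < +\infty \ \text{ for all } h \in \N, \qquad \inf_{h} \kappa_h = 0.
\end{equation}
Since $d_{TV}$ is invariant by translations, $\Gamma_t$ and $\kappa$ are even, positively homogeneous and subadditive. Under (\ref{eq41}) they are therefore finite on $L$, and for $v \in L$ the tail $\kappa^N(v) := \sum_{t>N} c_t\Gamma_t(v)$ tends to $0$ when $N \to +\infty$.

We also fix a nondecreasing and universally measurable function $W : \Omega \to \R$ such that
\begin{equation}\label{eq42}
|W(e) - W(e')| \leq \tau_{T(e,e')} \quad \text{for all } e,e' \in \Omega.
\end{equation}
Such a function is bounded.

Let $v \in L$ and $\varepsilon > 0$. Lemma \ref{lem23}, applied to $\mu^{\varepsilon v}$ and $\mu$, provides a random pair $(e,e')$ whose two components have the law $\mu$, and such that $T := T(e + \varepsilon v, e')$ satisfies $\P(T<t) \leq \varepsilon\Gamma_t(v)$ for all $t$. We call it an \emph{$\varepsilon$-pair for $v$}. Since $\tau_T = \sum_t c_t 1_{\{T<t\}}$, we have, for all $N \in \N$,
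\begin{equation}\label{eq43}
\P(T<N) \leq \varepsilon\Gamma_N(v), \qquad \E\tau_T \leq \varepsilon\kappa(v), \qquad \E(\tau_T 1_{\{T \geq N\}}) \leq \varepsilon\kappa^N(v).
\end{equation}
Since $\E W(e') = \E W(e)$, (\ref{eq42}) and (\ref{eq43}) give the first of the two inequalities
\begin{equation}\label{eq44}
\Big|\int Q^v_\varepsilon \, d\mu\Big| \leq \kappa(v), \qquad \int |Q^v_\varepsilon| \, d\mu \leq 2\Vert v \Vert \kappa(b_0).
\end{equation}
The second one follows from the first one, because the monotonicity of $W$ gives $|Q^v_\varepsilon| \leq Q^w_\varepsilon - Q^{-w}_\varepsilon$ for $w := \Vert v \Vert b_0$.

\begin{lemma}\label{lem41}
Under (\ref{eq41}) and (\ref{eq42}), for each $v \in L$ the limit
$$\Lambda^v(e) := \lim_{m \to +\infty} Q^v_{2^{-m}}(e)$$
exists in $\R$ for $\mu$-almost every $e$.
\end{lemma}
\begin{proof}
We fix $N \in \N$, $\lambda > 0$ and two negative powers of two, $\eta \leq \varepsilon_0$. Let $(e^j)_{j \in \N}$ be a Markov chain in $\Omega$ such that each $(e^j,e^{j+1})$ is distributed as one given $\eta$-pair for $v$. This chain is stationary. We set
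$$T_j := T(e^j + \eta v, e^{j+1}), \qquad Y_j := \frac{W(e^{j+1}) - W(e^j)}{\eta}, \qquad A_j := \frac{W(e^j) - W(e^0)}{j\eta}.$$
The $A_j$, $j \geq 1$, are the averages of the stationary sequence $(Y_j)$. We have $|Y_0| \leq |Q^v_\eta(e^0)| + \tau_{T_0}/\eta$, so by (\ref{eq43}) and (\ref{eq44})
$$\E|Y_0| \leq C := 2\Vert v \Vert\kappa(b_0) + \kappa(v).$$
This constant does not depend on $\eta$.

The sequences $e^j$ and $e^0 + j\eta v$ agree before the date $\min_{i<j} T_i$. Hence (\ref{eq42}) gives
$$|Q^v_{j\eta}(e^0) - A_j| \leq \frac{1}{j}\sum_{i<j}\frac{\tau_{T_i}}{\eta}.$$
The probability that $T_i < N$ for some $i < \varepsilon_0/\eta$ is at most $\varepsilon_0\Gamma_N(v)$. Outside this event, and for $j \leq \varepsilon_0/\eta$, the right-hand side is an average of the stationary sequence $(\eta^{-1}\tau_{T_i}1_{\{T_i \geq N\}})_i$, whose mean is at most $\kappa^N(v)$. By Theorem \ref{th22} (a),
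\begin{equation}\label{eq45}
\P\Big(\max_{1 \leq j \leq \varepsilon_0/\eta}|Q^v_{j\eta}(e^0) - A_j| > \lambda\Big) \leq \varepsilon_0\Gamma_N(v) + \frac{\kappa^N(v)}{\lambda}.
\end{equation}

Now let $q < q'$ be rational numbers, let $\lambda := (q'-q)/3$, and set
$$B := \Big\{e : \liminf_m Q^v_{2^{-m}}(e) < q < q' < \limsup_m Q^v_{2^{-m}}(e)\Big\}.$$
For $k \in \N_*$, let $B_\eta$ be the set of the $e$ such that the finite sequence $(Q^v_{j\eta}(e))_{1 \leq j \leq \varepsilon_0/\eta}$ has at least $k$ upcrossings of $(q,q')$. If $e^0 \in B_\eta$ and the event of (\ref{eq45}) does not occur, then $(A_j)$ has at least $k$ upcrossings of $(q+\lambda, q'-\lambda)$. By Theorem \ref{th22} (b),
$$\mu(B_\eta) \leq \frac{C + |q+\lambda|}{k\lambda} + \varepsilon_0\Gamma_N(v) + \frac{\kappa^N(v)}{\lambda}.$$
When $\eta$ decreases to $0$ through the powers of two, the sets $B_\eta$ increase and their union contains $B$. So $\mu(B)$ obeys the same bound. Letting successively $k \to +\infty$, $\varepsilon_0 \to 0$ and $N \to +\infty$, we obtain $\mu(B) = 0$.

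Therefore the limit exists in $[-\infty,+\infty]$ almost everywhere. It is finite almost everywhere by (\ref{eq44}) and Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem42}
Under (\ref{eq41}) and (\ref{eq42}), for all $v,w \in L$ we have $\Lambda^{v+w} = \Lambda^v + \Lambda^w$ $\mu$-almost everywhere.
\end{lemma}
\begin{proof}
For $\varepsilon = 2^{-m}$, let $(e,e')$ be an $\varepsilon$-pair for $v$. Since $Q^{v+w}_\varepsilon(e) = Q^v_\varepsilon(e) + Q^w_\varepsilon(e + \varepsilon v)$, we have
\begin{align*}
Q^{v+w}_\varepsilon(e) - Q^v_\varepsilon(e) - \Lambda^w(e) = {} & [Q^w_\varepsilon(e + \varepsilon v) - Q^w_\varepsilon(e')]\\
& + [Q^w_\varepsilon(e') - \Lambda^w(e')] + [\Lambda^w(e') - \Lambda^w(e)].
\end{align*}
We show that each bracket tends to $0$ in probability when $m \to +\infty$.

By (\ref{eq42}) the first one is at most $2\tau_T/\varepsilon$ in absolute value. By (\ref{eq43}), $\P(\tau_T > \lambda\varepsilon) \leq \varepsilon\Gamma_N(v) + \kappa^N(v)/\lambda$ for all $N$ and all $\lambda > 0$, so $\tau_T/\varepsilon$ tends to $0$ in probability.

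The second one tends to $0$ by Lemma \ref{lem41}, since $e'$ has the law $\mu$.

For the third one, note that with probability at least $1 - \varepsilon\Gamma_N(v)$ the first $N$ terms of $e$ and $e'$ differ by at most $\varepsilon\Vert v \Vert$. So the distance between $e$ and $e'$, for the usual metric of the product topology, tends to $0$ in probability. By Lusin's theorem, $\Lambda^w$ is uniformly continuous on compact sets whose $\mu$-measure is arbitrarily close to $1$. As $e$ and $e'$ both have the law $\mu$, the third bracket tends to $0$.

With Lemma \ref{lem41} we deduce that $\Lambda^{v+w}(e) - \Lambda^v(e) - \Lambda^w(e)$ tends to $0$ in probability. Its law does not depend on $m$, so it vanishes almost surely.
\end{proof}

\begin{theorem}\label{th43}
Assume (\ref{eq41}). Let $W : \Omega \to \R$ be nondecreasing and universally measurable, and let it satisfy (\ref{eq42}). Then for $\mu$-almost every $e$ there exists a nonnegative summable sequence $p = p(e)$ such that
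$$W(e+\delta) = W(e) + \langle p,\delta \rangle + o(\Vert \delta \Vert), \quad \delta \in \ell^\infty.$$
Moreover $\int \sum_{t>h}|p_t| \, d\mu \leq n\kappa_h$ for all $h \in \N$.
\end{theorem}
\begin{proof}
The set $\mathcal{Q}$ is countable. By Lemmas \ref{lem41} and \ref{lem42}, for almost every $e$ the mapping $v \mapsto \Lambda^v(e)$ is defined and additive on $\mathcal{Q}$, hence linear over the rationals. It is nondecreasing, like $W$. We set $p^\alpha_{t+1} := \Lambda^{b_t^\alpha - b_{t+1}^\alpha}(e) \geq 0$. Then $\sum_{t>h}|p_t| \leq \Lambda^{b_h}(e)$, and by (\ref{eq44}) and Fatou's lemma
$$\int \Lambda^{b_h} \, d\mu \leq \kappa(b_h) \leq n\kappa_h.$$
This proves the summability and the last assertion.

The sequence $(\Lambda^{b_h}(e))_h$ is nonnegative and nonincreasing, and $\inf_h \kappa_h = 0$. Hence it tends to $0$ for almost every $e$. For $v \in \mathcal{Q}$, the part of $v$ from the date $h$ on lies between $-\Vert v \Vert b_h$ and $\Vert v \Vert b_h$, so
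$$\Big|\Lambda^v(e) - \sum_{t<h} p_{t+1} \cdot v_t\Big| \leq \Vert v \Vert \, \Lambda^{b_h}(e).$$
Thus $\Lambda^v(e) = \langle p,v \rangle$ for all $v \in \mathcal{Q}$, and Lemma \ref{lem24} gives the conclusion.
\end{proof}

\section{Uniform Pontryagin principles with bounded payoffs}

\begin{theorem}\label{th51}
Let $\mu$ be a Borel probability on $\Omega$ and let $a \in [-\infty,+\infty)$. We write $y \geq a$ when all the coordinates of $y$ are at least $a$. Suppose the following.
\begin{itemize}
\item[(i)] $0 \leq \phi_t \leq c_t$ on $Z_t$, where $c_t > 0$ and $\sum_t c_t < +\infty$.
\item[(ii)] There exists $u$ with $(\sigma,u) \in Z_0$. For all $t \in \N$, all $(x,u) \in Z_t$ and all $y \in \R^n$ with $y \geq a$, there exists $(x',u') \in Z_{t+1}$ with $x' \leq f_t(x,u) + y$.
\item[(iii)] $\mu$ is carried by $\{e : e \geq a\}$ and satisfies (\ref{eq41}).
\end{itemize}
Then for $\mu$-almost every $e$ there exists a nonnegative summable sequence $p$ which is a multiplier of every solution of $(P(e))$ and which has the two further properties.
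\begin{itemize}
\item[(EV)] $V(e+\delta) = V(e) + \langle p,\delta \rangle + o(\Vert \delta \Vert)$ for $\delta \in \ell^\infty$ with $e + \delta \geq a$.
\item[(UH)] For all $\theta > 0$ there exists $\rho > 0$ such that, for every solution $(\underline{\hat{x}},\underline{\hat{u}})$ and every process $(\underline{x},\underline{u})$, admissible or not, with $\sup_t d_t(x_t,u_t) \leq \rho$,
$$\sum_{t=0}^{+\infty} G_t(x_t,u_t) \leq \theta \, \sup_t d_t(x_t,u_t).$$
\end{itemize}
Moreover $\int \sum_{t>h}|p_t| \, d\mu \leq n\kappa_h$ for all $h \in \N$.
\end{theorem}
\begin{proof}
Let $e, e' \geq a$. By (i) and (ii) there are admissible processes and their series converge, so $V(e)$ and $V(e')$ are finite. Suppose that $h := T(e,e')$ is finite. The terms of dates $0,...,h$ of a process which is admissible for $e$ can be continued, by (ii), into a process which is admissible for $e'$. By (i) the criterion loses at most $\tau_h$. Exchanging $e$ and $e'$, we obtain $|V(e) - V(e')| \leq \tau_h$.

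Consequently the function $W(e) := V(e \vee a)$, where the maximum is taken coordinatewise, satisfies the assumptions of Theorem \ref{th43}. We have $V \leq W$ on $\Omega$, with equality on $\{e \geq a\}$. So, for almost every $e$, the sequence $p$ of Theorem \ref{th43} satisfies (EV), and (\ref{eq31}) holds on the whole of $\ell^\infty$. Lemma \ref{lem32} shows that $p$ is a multiplier of every solution, and (UH) follows from (\ref{eq32}) and (\ref{eq33}). The last estimate is that of Theorem \ref{th43}.
\end{proof}

In the setting of \cite{BN}, where $Z_t = X_t \times U_t$ and $f_t$ takes its values in $X_{t+1}$, assumption (ii) holds with $a = 0$. It holds with $a = -\infty$ when all the $X_t$ are equal to $\R^n$. Under (i) all the series converge, so the three optimality criteria of \cite{BN} coincide. Payoffs with $|\phi_t| \leq c_t/2$ are reduced to (i) by adding constants.

We now make (\ref{eq41}) explicit.

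\begin{corollary}\label{cor52}
Assume {\rm (i)} and {\rm (ii)} of Theorem \ref{th51}. Let $(\xi_t)$ be independent random vectors with a common density $g$, and let $s_t > 0$. Let $m_t : (\R^n)^t \to \R^n$ be Lipschitz for the maximum norm, with a constant independent of $t$ ($m_0$ is a constant vector). Let $e$ be a random endowment, with $e \geq a$ almost surely, of one of the following kinds.
\begin{itemize}
\item[(a)] $e_t = e^0_t + \sum_{r \leq t} s_r\xi_r$ with $e^0 \in \Omega$, $g$ has bounded variation, and $\inf_h \tau_h/s_h = 0$.
\item[(b)] $e_t = m_t(e_0,...,e_{t-1}) + s_t\xi_t$, $g$ has finite Fisher information, that is $\sqrt{g} \in W^{1,2}(\R^n)$, and
\begin{equation}\label{eq51}
\sum_t c_t \Big(\sum_{r<t} s_r^{-2}\Big)^{1/2} < +\infty.
\end{equation}
\item[(c)] $e_t = m_t(e_0,...,e_{t-1}) + s_t\xi_t$, $g$ has bounded variation, and
\begin{equation}\label{eq52}
\sum_t c_t \sum_{r<t} s_r^{-1} < +\infty.
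\end{equation}
\end{itemize}
Then the conclusions of Theorem \ref{th51} hold for the law of $e$.
\end{corollary}
\begin{proof}
Let $v = b_h^\alpha$. The letter $C$ denotes constants which do not depend on $h$, $t$ and $\varepsilon$.

In case (a), adding $\varepsilon v$ to $e$ amounts to translating $\xi_h$ by a vector of norm $\varepsilon/s_h$. Since $\Vert g - g(\cdot + z) \Vert_{L^1} \leq C|z|$, we have $\Gamma_t(v) \leq C/s_h$ for $t > h$. Hence $\kappa_h \leq C\tau_h/s_h$.

In cases (b) and (c), fix a history $y = (y_0,...,y_{r-1})$. Under $\mu$ and under $\mu^{\varepsilon v}$, the conditional law of the term of date $r$ is the law of $s_r\xi_r$ translated respectively by $m_r(y)$ and by $m_r(y_0 - \varepsilon v_0, ..., y_{r-1} - \varepsilon v_{r-1}) + \varepsilon v_r$. These two vectors coincide when $r < h$, and they differ by at most $C\varepsilon$ when $r \geq h$.

In case (c) the two conditional laws are at a distance at most $C\varepsilon/s_r$. Coupling them date by date, we obtain
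$$\Gamma_t(v) \leq C\sum_{h \leq r < t} s_r^{-1}.$$

In case (b) we have $\int \sqrt{g \, g(\cdot + z)} = 1 - \frac{1}{2}\Vert \sqrt{g} - \sqrt{g}(\cdot + z) \Vert^2_{L^2} \geq 1 - C|z|^2$. Let $F$ and $F'$ be the densities of $\mu_t$ and $\mu_t^{\varepsilon v}$. Integrating successively in $y_{t-1},...,y_0$, we obtain
$$\int \sqrt{FF'} \geq \prod_{h \leq r < t}(1 - C\varepsilon^2 s_r^{-2})^+ \geq 1 - C\varepsilon^2\sum_{h \leq r < t} s_r^{-2}.$$
Since $d_{TV}(\mu_t,\mu_t^{\varepsilon v})^2 \leq 2 - 2\int\sqrt{FF'}$, this gives
$$\Gamma_t(v) \leq C\Big(\sum_{h \leq r < t} s_r^{-2}\Big)^{1/2}.$$

In both cases $\kappa_h$ is at most a constant times the sum over $t > h$ of the terms of the series (\ref{eq51}) or (\ref{eq52}). So (\ref{eq41}) holds.
\end{proof}

\begin{remark}\label{rem53}\rm
When $s_t = 1$, the conditions of (a), (b) and (c) are respectively
$$\sum_t c_t < +\infty, \qquad \sum_t \sqrt{t}\, c_t < +\infty, \qquad \sum_t t\, c_t < +\infty.$$
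If in addition $c_t = O(\beta^t)$ with $0 < \beta < 1$, the proof gives $\kappa_h = O(\beta^h)$. The current-value prices $\beta^{-t}p_t$ then have bounded expectations, whatever the dynamics.

In (a) we can always choose a summable sequence $(s_h)$ with $\inf_h \tau_h/s_h = 0$, because $\tau_h \to 0$, and we can take $\xi_t$ uniform on $[0,1]^n$. So, under (i) and (ii) with $a = -\infty$, the properties (EV) and (UH) are prevalent in $\ell^\infty$.
\end{remark}

The conditions (\ref{eq51}) and (\ref{eq52}) cannot be weakened, even for a scalar state.

\begin{theorem}\label{th54}
Let $n = 1$, let $(c_t)$ be positive and summable, and let $e_t = s_t\xi_t$, where $s_t > 0$ and the $\xi_t$ are independent and identically distributed.
\begin{itemize}
\item[(a)] Assume that $\xi_0$ has a finite variance and that (\ref{eq51}) fails. Then there exists a problem with linear $f_t$ and analytic $\phi_t$, satisfying {\rm (i)} and {\rm (ii)} with $a = -\infty$, whose solution almost surely has no multiplier. More precisely, no $p$ satisfies {\rm (Si), (TC)} and {\rm (AE)}.
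\item[(b)] Assume that $\xi_0$ is uniform on $[0,1]$ and that (\ref{eq52}) fails. Then there exists a problem, satisfying {\rm (i)} and {\rm (ii)} with $a = -\infty$, for which almost surely no summable $p$ satisfies {\rm (EV)}.
\end{itemize}
\end{theorem}
\begin{proof}
In both cases we take $Z_t = \R \times \{0\}$, $\sigma = 0$, $f_0 = 0$ and $\phi_0 = 0$, and we omit the control.

(a) For $t \geq 1$ we set $I_t := \sum_{r<t} s_r^{-2}$ and $\hat{x}_t := s_{t-1}^2\sum_{r<t}\xi_r/s_r$. With $\psi(z) := (1 + \tanh z)/2$, we define
$$f_t(x) := \frac{s_t^2}{s_{t-1}^2}\, x, \qquad \phi_t(x) := c_t\,\psi\Big(\frac{x - \E\hat{x}_t}{s_{t-1}^2\sqrt{I_t}}\Big).$$
The sequence $(\hat{x}_t)$, with $\hat{x}_0 = 0$, saturates (Di). Since $f_t$ and $\phi_t$ are increasing for $t \geq 1$, it is the unique solution. Let $Y_t$ be the value of $\psi'$ at $(\hat{x}_t - \E\hat{x}_t)/(s_{t-1}^2\sqrt{I_t})$. This argument is centered and has the same variance as $\xi_0$.

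Suppose that $p$ satisfies (Si) and (AE), and set $q_t := s_{t-1}^2 p_t \geq 0$. Then (AE) reads $q_t = q_{t+1} + c_tY_t/\sqrt{I_t}$. Hence $q_t \geq \sum_{r \geq t} c_rY_r/\sqrt{I_r}$, and
$$\sum_{t \geq 1} p_t \geq \sum_{r \geq 1}\frac{c_rY_r}{\sqrt{I_r}}\sum_{t=1}^{r} s_{t-1}^{-2} = \sum_{r \geq 1} c_r\sqrt{I_r}\,Y_r.$$
It remains to see that the last series diverges almost surely. Otherwise it is bounded by a constant $M$ on an event $B$ of positive probability. By Chebyshev's inequality there exists $y > 0$ such that $\P(Y_r < y) \leq \P(B)/2$ for all $r$. Integrating over $B$, we get $M \geq \frac{y}{2}\sum_r c_r\sqrt{I_r} = +\infty$, which is absurd.

(b) For $t \geq 1$, let $\chi_t$ be the indicator function of $(s_{t-1},+\infty)$, and set $f_t := (1 + s_t)\chi_t$ and $\phi_t := c_t\chi_t$. Almost surely $0 < e_t < s_t$ for all $t$. By induction every admissible process then satisfies $x_t < s_{t-1}$ for all $t \geq 1$, and $V(e) = 0$.

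Let $\delta^h$ raise $e_h$ by $2(s_h - e_h)$ and leave the other terms unchanged. For $e + \delta^h$, the process which saturates (Di) satisfies $\chi_t(x_t) = 1$ for all $t > h$. So $V(e + \delta^h) \geq \tau_h$.

Now $\sum_h \tau_h/s_h$ is the series (\ref{eq52}), which diverges. For each $k \in \N_*$ the independent events $\{s_h - e_h < \tau_h/k\}$ have the probabilities $\min(1, \tau_h/(ks_h))$. By the Borel--Cantelli lemma, infinitely many of them occur almost surely. Along these dates $\Vert \delta^h \Vert \to 0$ and $V(e + \delta^h) - V(e) \geq \frac{k}{2}\Vert \delta^h \Vert$. As $k$ is arbitrary, (EV) is impossible.
\end{proof}

\begin{remark}\label{rem55}\rm
Consider the difference equation $x_{t+1} = f_t(x_t,u_t) + e_t$ in place of (Di). Suppose that $Z_t = \R^n \times U_t$ and that $f_t$ and $\phi_t$ are nondecreasing in $x$. For given controls, the trajectory of the equation dominates those of (Di). So, under (i), every solution of the problem governed by the equation is a solution of $(P(e))$, and Theorem \ref{th51} applies to it. For general equations the conclusion is false. Indeed, take $n = 1$, $f_t = 0$, let $\phi_1$ be the indicator function of the rational states, and let $\phi_t = 0$ for $t \neq 1$. Then $\hat{x}_1 = e_0$, and (HI) fails at $t = 1$ whenever $e_0$ is irrational.
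\end{remark}

\end{document}
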